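# Accelerated Stochastic Mirror Descent without Convexity: Optimal Rates by Randomized Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Wang & Gu (2018) proved an $O(1/k^2+\sigma^2/k)$ rate for accelerated stochastic mirror descent (ASMD) on smooth functions that are strongly convex relative to a mirror map. We show that convexity can be dropped. If the strong convexity inequality holds only toward the minimizer, and only up to a factor $\gamma\in(0,1]$, a single-loop method with one random interpolation per step has expected error $O(e^{-\gamma K/(6\sqrt\kappa)}+\sigma^2/(\gamma^2\mu K))$ after $K$ stochastic gradients. Here $\kappa$ is the condition number. The result holds for every norm and closed convex constraint set, and needs no function values or knowledge of $\sigma$. We prove a matching lower bound. We also prove that the randomization is necessary: even for $\gamma=1$ and $\sigma=0$, a deterministic method that sees only gradients needs $\Omega(\kappa/\log^4\kappa)$ of them.

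## 1. Introduction

Consider the problem

$$\min_{x\in\mathcal X} f(x), \tag{1.1}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $f$ is $L$-smooth with a minimizer $x^*$. We access $f$ through unbiased stochastic gradients of variance at most $\sigma^2$. Stochastic mirror descent (SMD) adapts to the geometry of (1.1) through a $\mu_h$-strongly convex function $h$ and its Bregman divergence $D_h$. Its accelerated versions are usually analyzed under relative strong convexity:

$$f(u)\ge f(x)+\langle\nabla f(x),u-x\rangle+\mu D_h(u,x)\qquad\text{for all }u,x\in\mathcal X. \tag{1.2}$$

Write $\kappa=L/(\mu\mu_h)$ and $\mathcal E_0=f(x_0)-f(x^*)+\mu D_h(x^*,x_0)$. Xu, Wang & Gu (2018) derived ASMD algorithms by discretizing a stochastic differential equation (SDE). Their main result, Theorem 5.5, assumes (1.2) and that $h$ is $1$-smooth, so that $\mu_h\le1$. It gives

$$\mathbb E[f(x_k)-f(x^*)]=O\Big(\frac{L\mathcal E_0}{\mu\mu_h^2k^2}+\frac{\sigma^2}{\mu\mu_h^2k}\Big). \tag{1.3}$$

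Multi-stage methods make the first term decay like $e^{-ck/\sqrt\kappa}$, which is optimal (Ghadimi & Lan, 2013).

The remaining slack is in the hypothesis. The continuous-time Lyapunov calculation needs (1.2) only at $u=x^*$, whereas the discrete-time analyses also apply convexity between iterates. We assume only that, for some $\gamma\in(0,1]$,

$$f(x^*)\ge f(x)+\frac1\gamma\langle\nabla f(x),x^*-x\rangle+\mu D_h(x^*,x)\qquad\text{for all }x\in\mathcal X. \tag{1.4}$$

This is the Bregman form of strong quasar-convexity (Hinder et al., 2020). Condition (1.2) implies it with $\gamma=1$, and the converse fails. For example, let $h=\frac12\|\cdot\|_2^2$ and $f(x)=\|x\|_2^2\,a(x/\|x\|_2)$. Then (1.4) holds with $\gamma=1$ for every smooth $a\ge\mu/2$ on the sphere.

**Our Contributions:**

- Under (1.4), and without smoothness of $h$, we give a single-loop algorithm that uses $K$ stochastic gradients and satisfies
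$$\mathbb E[f(x_K)-f(x^*)]\le \mathcal E_0\exp\Big(-\frac{\gamma K}{6\sqrt\kappa}\Big)+\frac{8\sigma^2}{\gamma^2\mu\mu_hK}. \tag{1.5}$$
This strengthens the conclusion of (1.3) under weaker assumptions. For convex $f$ the order of (1.5) is known. What is new is that it holds without convexity.
- We show that both terms of (1.5) are optimal among randomized algorithms, including their dependence on $\gamma$.
- We show that under (1.4), deterministic gradient-only methods cannot beat gradient descent by more than logarithmic factors. So (1.3) does not extend to this class for any deterministic choice of the algorithm's parameters.

Section 2 discusses earlier work. Sections 3 and 4 introduce and analyze the continuous-time dynamics. Section 5 contains the algorithm and the main theorem, Section 6 states the lower bounds, and Section 7 concludes. The lower bounds are proved in the appendices.

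**Notation** We fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and write $[a]_+=\max\{a,0\}$. Processes in continuous time are $X_t,Z_t$, and iterates are $x_k,z_k$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2. Related Work

For convex objectives, accelerated SMD goes back to Lan (2012) and Ghadimi & Lan (2012; 2013). Aybat et al. (2019) obtained the optimal Euclidean rate without knowing $\sigma$. Recent work treats unknown parameters (Ji & Lan, 2026) and heavy-tailed noise (Liu, 2026; Cauvin & Mertikopoulos, 2026).

Quasar-convexity arises in learning linear dynamical systems (Hardt et al., 2018). For unconstrained Euclidean problems with exact values and gradients, Hinder et al. (2020) obtained acceleration using a binary search, at a logarithmic cost per iteration. They also proved an $\Omega(\sqrt\kappa/\gamma)$ lower bound for deterministic methods. Searches of this kind have been used for finite sums (Fu et al., 2023) and for unconstrained non-Euclidean star-convex problems (Lezane et al., 2024). Acceleration under constraints was open until Martínez-Rubio (2025) obtained it, up to logarithmic factors, in the Euclidean case with an exact oracle and $\mu=0$.

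Our algorithm is closest to the continuized method of Even et al. (2021), which takes gradient steps at Poisson times. Wang & Wibisono (2023) showed that it accelerates unconstrained Euclidean quasar-convex minimization without a line search. The idea that random timing can replace convexity is theirs. The integration by parts behind it also appears in Zhang & Cutkosky (2024). We add a mirror version that remains feasible, and a correction of the drift that gives an unweighted bound in expectation after a fixed number of calls. To our knowledge, (1.5) was not known under (1.4) with either constraints or a general mirror map.

Our first lower bound builds on the chain of Hinder et al. (2020), the random rotations of Carmon et al. (2020), and the Bernoulli oracle of Arjevani et al. (2023). The second uses a resisting oracle (Nemirovski & Yudin, 1983). Misleading a deterministic gradient-only method through the slopes at its finitely many queries is an idea used by Jordan et al. (2023) for nonsmooth problems. Our construction must in addition be smooth and satisfy (1.4) everywhere.

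## 3. Continuous-time Dynamics for Accelerated SMD

### 3.1. Preliminaries

The following assumptions hold throughout.

**Assumption 3.1.** The function $h$ is continuously differentiable on $\mathcal X$, and
$$D_h(u,x):=h(u)-h(x)-\langle\nabla h(x),u-x\rangle\ge\tfrac{\mu_h}2\|u-x\|^2\qquad(u,x\in\mathcal X).$$

**Assumption 3.2.** The function $f$ satisfies (1.4) with $\mu>0$, and $\|\nabla f(x)-\nabla f(u)\|_*\le L\|x-u\|$ on $\mathcal X$. Enlarging $L$ if necessary, we take $\kappa\ge1$.

**Assumption 3.3.** A call at $x\in\mathcal X$ returns $G(x;\xi)$. Conditionally on $x$ and the past, $\mathbb E\,G(x;\xi)=\nabla f(x)$ and $\mathbb E\|G(x;\xi)-\nabla f(x)\|_*^2\le\sigma^2$.

### 3.2. Jump Dynamics

We model oracle calls as jumps. For $y,z\in\mathcal X$ and $\tau\in(0,1)$, a *jump of size $\tau$* from $(y,z)$ calls the oracle at $y$ and moves to $(x^+,z^+)$, where

$$\begin{aligned}
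z^+&=\operatorname*{argmin}_{u\in\mathcal X}\big\{\tau\langle G(y;\xi),u\rangle+\gamma\tau\mu D_h(u,y)+(1-\gamma\tau)\mu D_h(u,z)\big\},\\
x^+&=y+\tau(z^+-z).
\end{aligned}\tag{3.1}$$

The first line is the mirror step of Ghadimi & Lan (2012). The second has the form used by Auslender & Teboulle (2006).

Let $\tau_t\in(0,1/(3\sqrt\kappa)]$ be continuous and nonincreasing, and let $X_0=Z_0=x_0\in\mathcal X$. At each arrival time $t$ of a unit-rate Poisson process, the pair makes a jump of size $\tau_t$. Between arrivals it follows

$$\dot X_t=\tau_t(Z_t-X_t),\qquad \dot Z_t=0. \tag{3.2}$$

Although $x^+$ is not projected, the process is feasible. To see this, define

$$\mathcal C(z,\tau)=\tau z+(1-\tau)\mathcal X\subseteq\mathcal X. \tag{3.3}$$

This set is convex, contains $z$, and grows as $\tau$ decreases. Hence moving toward $z$ never leaves it. Moreover, $y\in\mathcal C(z,\tau)$ implies $x^+\in\mathcal C(z^+,\tau)$. It follows that $X_t\in\mathcal C(Z_t,\tau_t)$ for all $t$.

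## 4. Convergence Analysis of the Continuous-time Dynamics

We use the Lyapunov function of Xu et al. (2018) without its time weight:

$$\mathcal E(x,z)=f(x)-f(x^*)+\mu D_h(x^*,z).$$

**Lemma 4.1.** Let $0<\tau\le1/(3\sqrt\kappa)$, $z\in\mathcal X$ and $y\in\mathcal C(z,\tau)$. Then the jump (3.1) satisfies

$$\mathbb E\,\mathcal E(x^+,z^+)\le(1-\gamma\tau)\mathcal E(y,z)-\tau\langle\nabla f(y),z-y\rangle+\frac{\tau^2\sigma^2}{\mu\mu_h}.$$

*Proof.* Write $G=G(y;\xi)=\nabla f(y)+\zeta$ and $r=\|z^+-z\|$. The objective $\psi$ in (3.1) equals $\mu h$ plus an affine function. First-order optimality therefore gives $\psi(x^*)\ge\psi(z^+)+\mu D_h(x^*,z^+)$. Dropping $D_h(z^+,y)\ge0$ and using Assumption 3.1,

$$\mu D_h(x^*,z^+)\le\tau\langle G,x^*-z^+\rangle+\gamma\tau\mu D_h(x^*,y)+(1-\gamma\tau)\mu\big[D_h(x^*,z)-\tfrac{\mu_h}2r^2\big].$$

Since $y,x^+\in\mathcal X$, smoothness gives

$$f(x^+)\le f(y)+\tau\langle\nabla f(y),z^+-z\rangle+\tfrac12L\tau^2r^2.$$

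Multiplying (1.4) at $y$ by $\gamma\tau$ gives

$$\tau\langle\nabla f(y),x^*-y\rangle+\gamma\tau\mu D_h(x^*,y)\le-\gamma\tau\big(f(y)-f(x^*)\big).$$

Add the three inequalities. As $1-\gamma\tau-\kappa\tau^2\ge1/2$, we obtain

$$\mathcal E(x^+,z^+)\le(1-\gamma\tau)\mathcal E(y,z)-\tau\langle\nabla f(y),z-y\rangle+\tau\langle\zeta,x^*-z\rangle+\tau\|\zeta\|_*r-\frac{\mu\mu_h}4r^2.$$

The third term on the right has mean zero. The last two sum to at most $\tau^2\|\zeta\|_*^2/(\mu\mu_h)$. □

A standard analysis would now bound $\langle\nabla f(y),z-y\rangle$ by convexity. Here it is cancelled by the derivative of $f$ along (3.2).

**Theorem 4.2.** Let $\beta_t=\gamma\int_0^t\tau_r\,dr$. The dynamics of Section 3.2 satisfy

$$\mathbb E[f(X_t)-f(x^*)]\le e^{-\beta_t}\mathcal E_0+\frac{\sigma^2}{\mu\mu_h}\int_0^te^{\beta_r-\beta_t}\tau_r^2\,dr.$$

*Proof.* Define
$$W_u=e^{\beta_u}\mathcal E(X_u,Z_u)-\frac{\sigma^2}{\mu\mu_h}\int_0^ue^{\beta_r}\tau_r^2\,dr.$$
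Let $t_1<t_2<\cdots$ be the arrival times and $t_0=0$. Condition on the history up to $t_k<t$, and let $g(u)$ be the value $W_u$ takes if no further jump occurs. By (3.2) and Lemma 4.1, if the next jump occurs at time $u$, the mean of $W$ just after it is at most $g(u)-g'(u)$. Thus the conditional mean of $W_{t\wedge t_{k+1}}$ is at most

$$e^{-(t-t_k)}g(t)+\int_{t_k}^te^{-(u-t_k)}\big(g(u)-g'(u)\big)\,du=g(t_k).$$

By induction, $\mathbb EW_{t\wedge t_k}\le\mathcal E_0$. On $[0,t]$, $W$ is bounded below by a constant, so Fatou's lemma gives $\mathbb EW_t\le\mathcal E_0$. □

**Remark 4.3.** Theorem 4.2 concerns a fixed time, by which a random number of calls has been made. Stopping at the $k$-th call instead leaves the random weight $e^{\beta_{t_k}}$ inside the expectation. The next section removes this weight.

## 5. A New ASMD Algorithm

We raise the drift coefficient in (3.2) from $\tau$ to $\eta=\tau/(1-\gamma\tau)$, hold it fixed between arrivals, and integrate the flow exactly. The step sizes are constant for $m$ iterations and then decay, as in Stich (2019).

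**Algorithm 1** Randomized ASMD

1. **Input:** $x_0=z_0\in\mathcal X$, the constants $\gamma,\mu,\kappa$, and an integer $m\ge0$. Set $k_0=6\sqrt\kappa/\gamma$.
2. **for** $k=0,1,2,\dots$ **do**
3. $\quad\tau_k=\dfrac{2}{\gamma(k_0+[k-m]_+)}$ and $\eta_k=\dfrac{\tau_k}{1-\gamma\tau_k}$.
4. $\quad$Draw $T_k\sim\mathrm{Exp}(1)$ independently, and set $y_k=z_k+e^{-\eta_kT_k}(x_k-z_k)$.
5. $\quad z_{k+1}=\operatorname{argmin}_{u\in\mathcal X}\{\tau_k\langle G(y_k;\xi_k),u\rangle+\gamma\tau_k\mu D_h(u,y_k)+(1-\gamma\tau_k)\mu D_h(u,z_k)\}$.
6. $\quad x_{k+1}=y_k+\tau_k(z_{k+1}-z_k)$.
7. **end for**

The following is our main result.

**Theorem 5.1.** Under Assumptions 3.1–3.3, all points generated by Algorithm 1 lie in $\mathcal X$. For every $k\ge m$,

$$\mathbb E\,\mathcal E(x_k,z_k)\le\Big(\frac{k_0}{k_0+k-m}\Big)^2e^{-2m/k_0}\,\mathcal E_0+\frac{4\sigma^2}{\gamma^2\mu\mu_h(k_0+k-m-1)}. \tag{5.1}$$

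In particular, for any $K\ge1$, the choice $m=\lceil K/2\rceil$ gives (1.5).

**Remark 5.2.** With $m=0$ and $\gamma=1$, (5.1) recovers (1.3) at every iteration, with $\mu_h$ in place of $\mu_h^2$. Neither convexity of $f$ nor smoothness of $h$ is needed.

**Remark 5.3.** By (1.5), expected error $\varepsilon\le\mathcal E_0/2$ is reached after

$$O\Big(\frac{\sqrt\kappa}\gamma\log\frac{\mathcal E_0}\varepsilon+\frac{\sigma^2}{\gamma^2\mu\mu_h\varepsilon}\Big) \tag{5.2}$$

calls. The algorithm does not use $\sigma$ or $\mathcal E_0$. If the budget is also unknown, run it from $x_0$ with $K=1,2,4,\dots$ and report the last completed run. After $k$ calls, that run has $K\ge k/4$.

*Proof of Theorem 5.1.* The sequence $\tau_k$ is nonincreasing, with $\tau_0=1/(3\sqrt\kappa)$. By induction and the properties of (3.3), $x_k,y_k\in\mathcal C(z_k,\tau_k)$. This proves feasibility and allows us to apply Lemma 4.1.

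Condition on the history before $T_k$ is drawn, and put $\varphi(u)=\mathcal E\big(z_k+e^{-\eta_ku}(x_k-z_k),z_k\big)$. Then $\varphi$ and $\varphi'$ are bounded on $[0,\infty)$, and $\varphi'(T_k)=\eta_k\langle\nabla f(y_k),z_k-y_k\rangle$. By the choice of $\eta_k$, the bound in Lemma 4.1 equals

$$(1-\gamma\tau_k)\big(\varphi(T_k)-\varphi'(T_k)\big)+\frac{\tau_k^2\sigma^2}{\mu\mu_h}.$$

Averaging over $T_k$ gives

$$\mathbb E[\varphi(T_k)-\varphi'(T_k)]=-\int_0^\infty\big(e^{-u}\varphi(u)\big)'\,du=\varphi(0)=\mathcal E(x_k,z_k).$$

With $e_k=\mathbb E\,\mathcal E(x_k,z_k)$ and $V=\sigma^2/(\gamma^2\mu\mu_h)$, we conclude that

$$e_{k+1}\le(1-\gamma\tau_k)e_k+(\gamma\tau_k)^2V. \tag{5.3}$$

For $k<m$ we have $\gamma\tau_k=2/k_0$, so $e_m\le e^{-2m/k_0}\mathcal E_0+2V/k_0$.

For $k\ge m$, write $t=k_0+k-m\ge6$, so that $\gamma\tau_k=2/t$. Multiplying (5.3) by $t(t-1)$ gives

$$t(t-1)e_{k+1}\le(t-1)(t-2)e_k+4V.$$

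Telescoping and inserting the bound on $e_m$,

$$(t-1)(t-2)e_k\le(k_0-1)(k_0-2)e^{-2m/k_0}\mathcal E_0+4V(t-2).$$

Since $(k_0-i)/(t-i)\le k_0/t$ for $i=1,2$, this proves (5.1). For $k=K$ and $m=\lceil K/2\rceil$ we have $2m\ge K$ and $t-1\ge K/2$, which gives (1.5). □

## 6. Lower Bounds

A *Euclidean instance* satisfies Assumptions 3.1–3.3 with the norm $\|\cdot\|_2$, $h=\frac12\|\cdot\|_2^2$, $x_0=0$, and $\mathcal X$ a ball centered at $0$. The dimension is unrestricted. An algorithm may know $\mathcal X$ and all the constants. It sees only the oracle's answers, and its queries and output $\hat x$ lie in $\mathcal X$.

### 6.1. Randomized Algorithms

**Theorem 6.1.** Let $\gamma\in(0,1/2]$, $\mu>0$, $\kappa\ge C$, $\sigma\ge0$ and $0<\varepsilon\le\Delta/C$. Suppose a randomized algorithm makes $K$ calls and achieves $\mathbb E[f(\hat x)-f(x^*)]\le\varepsilon$ on every Euclidean instance with these parameters and $\mathcal E_0\le\Delta$. Then

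$$K\ge c\Big(\frac{\sqrt\kappa}\gamma\log\frac\Delta\varepsilon+\frac{\sigma^2}{\gamma^2\mu\varepsilon}\Big).$$

**Remark 6.2.** This matches (5.2). For $\gamma>1/2$, the class contains all smooth strongly convex functions, and (5.2) has the order already known to be optimal for them (Nemirovski & Yudin, 1983; Ghadimi & Lan, 2013).

### 6.2. Deterministic Algorithms

**Theorem 6.3.** Let $\kappa\ge C$. For every deterministic algorithm making at most $c\kappa/\log^4\kappa$ calls, there is a Euclidean instance with $\gamma=1$, $\sigma=0$ and $L/\mu=\kappa$ on which $f(\hat x)-f(x^*)\ge\mathcal E_0/3>0$.

**Remark 6.4.** On the same class, Algorithm 1 reaches expected error $\mathcal E_0/4$ in $O(\sqrt\kappa)$ calls. The explicit algorithms of Ghadimi & Lan (2012; 2013) and Xu et al. (2018) are deterministic when $\sigma=0$, so their rates fail under (1.4). The absence of function values matters, as the method of Hinder et al. (2020) shows.

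Theorem 6.3 is tight up to logarithms. Indeed, for $\gamma=1$ a projected gradient step of length $1/L$ satisfies
$$f(x^+)-f(x^*)+\tfrac L2\|x^+-x^*\|_2^2\le\tfrac{L-\mu}2\|x-x^*\|_2^2.$$

## 7. Conclusions

The optimal rate of accelerated SMD requires strong convexity only toward the minimizer, for any norm and convex constraint set. One random number per iteration carries the continuous-time argument over to discrete time. Without function values, no deterministic discretization can do so. Whether the logarithms in Theorem 6.3 can be removed remains open.

## A. Proof of Theorem 6.1

In both appendices the norm is Euclidean and notation is local. In particular, $y_i$ denotes a scalar coordinate.

### A.1. The Instance

Take $\kappa$ large enough that $N:=\sqrt\kappa/3\ge3072$. Set

$$T=\Big\lfloor\frac N{3072\gamma}\Big\rfloor\ge2,\qquad\theta=\frac\gamma{2N}.$$

We will choose $w>0$, $p\in(0,1]$ and an integer $r\ge1$ later. Let $n=(r+1)T$ and $w_i=w(1-1/T)^{i-1}$. For orthonormal $v_1,\dots,v_n\in\mathbb R^d$, put

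$$y_0=1,\qquad y_i=\langle v_i,x\rangle/\sqrt{w_i},\qquad x^*=\sum_{i=1}^n\sqrt{w_i}\,v_i.$$

Let $\mathcal X$ be the ball of radius $R=\sqrt{wT}\ge\|x^*\|$. Define two scalar functions.

- $\Lambda$ is even, $\Lambda(0)=0$, and $\Lambda'(t)=N\min\{1,[Nt-1]_+\}$ for $t\ge0$. It is convex, and $[N|t|-2]_+\le\Lambda(t)\le N|t|$.
- $B(1)=0$, and $B'$ is continuous, equal to $1$ on $[-\theta,\theta]$, zero outside $(-\frac12,\frac12)$, and affine on the two remaining intervals. Thus $B\le0$.

The objective is

$$f(x)=\mu\Big[\frac12\|x-x^*\|^2+\sum_{i=1}^nw_i\big(B(y_i)+\Lambda(y_{i-1}-y_i)\big)\Big].$$

**Values.** We have $f(x^*)=0$ and $f(x)\ge\mu\sum_iw_iU(y_i)$, where $U(y)=\frac12(1-y)^2+B(y)$. Since $B(y)\ge\min\{0,y-\frac12\}$, we have $U\ge0$, so $x^*$ is a minimizer. For $|y|\le\theta$ we have $U(y)\ge\frac14-\frac\theta2\ge\frac15$. As $(1-1/T)^T\ge1/4$,

$$|y_i|\le\theta\ \text{ for all }i>rT\quad\Longrightarrow\quad f(x)\ge\tfrac15\mu wT4^{-r-1}. \tag{A.1}$$

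Also, $\mathcal E_0\le\mu w(T+N)\le C_1\mu wT$ for a universal constant $C_1$.

**Smoothness.** The weights decrease, $|B''|\le3$, and $\Lambda''\le N^2$. So $\nabla f$ has Lipschitz constant at most $\mu(4+4N^2)\le\mu\kappa$.

**Condition (1.4).** Write $u_i=1-y_i$. Using $B\le0$, $t\Lambda'(t)\ge\Lambda(t)$ and $\gamma\le\frac12$,

$$\frac{\langle\nabla f(x),x-x^*\rangle-\gamma f(x)}\mu-\frac\gamma2\|x-x^*\|^2\ge\sum_{i=1}^nw_i\Big[a_i+\frac12\Lambda(u_i-u_{i-1})\Big], \tag{A.2}$$

where $a_i=(1-\gamma)u_i^2-B'(y_i)u_i$. We must show that the right side is nonnegative.

If $u_i\notin(\frac12,\frac32)$, then $a_i\ge u_i^2/2$. Otherwise $u_i-B'(y_i)\ge-\theta$, and so $a_i\ge-\frac32\theta-\frac94\gamma\ge-3\gamma$.

If no $u_i$ exceeds $\frac12$, we are done. Otherwise let $j$ be the first index with $u_j>\frac12$. Then $\sum_{i\ge j}w_ia_i\ge-3\gamma Tw_j$, and all other terms in (A.2) are nonnegative. Let $j-m$ be the last index before $j$ with $u_{j-m}\le\frac14$. It exists because $u_0=0$. Then

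$$\sum_{i=j-m+1}^j\Lambda(u_i-u_{i-1})\ge\frac N4-2m,\qquad\sum_{i=j-m+1}^{j-1}u_i^2\ge\frac{m-1}{16}.$$

If $m\le N/16$, the first sum is at least $N/8$. If $m>N/16$, the second is at least $N/512$. Since $w_i\ge w_j$ for $i\le j$, the nonnegative terms in (A.2) total at least $w_jN/1024\ge3\gamma Tw_j$. This proves (1.4).

### A.2. The Oracle

Let $g_i(x)=\nabla[w_i\Lambda(y_{i-1}-y_i)]$ and $g_{n+1}=0$. Then $\|g_i\|^2\le2N^2w$. Let $j=j(x)$ be the largest $i\in\{0,\dots,n\}$ with $|y_i|>\theta$. For $\xi\sim\mathrm{Bernoulli}(p)$, define

$$G(x;\xi)=\mu\Big[x+\sum_{i=1}^j\big(\sqrt{w_i}(B'(y_i)-1)v_i+g_i\big)+\frac\xi p\,g_{j+1}\Big]. \tag{A.3}$$

We have $B'(y_i)=1$ for $i>j$, and $g_i=0$ for $i>j+1$ because $2\theta\le1/N$. Hence $G$ is unbiased, with variance at most $2\mu^2N^2w(1/p-1)$.

Draw the frame $(v_i)$ uniformly at random, and suppose $K\le rT/(4p)$. Let $x_1,\dots,x_K$ be the queries and $x_{K+1}=\hat x$, and put $m_k=\xi_1+\dots+\xi_{k-1}$. By Markov's inequality, $m_{K+1}\le rT$ with probability at least $3/4$. Fix such coins, and fix the algorithm's random seed.

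Consider a modified run that answers query $k$ by (A.3) with $j$ replaced by the largest $i\le m_k$ such that $|y_i|>\theta$. This answer involves only $v_1,\dots,v_{m_{k+1}}$ and the query. So in the modified run, $x_k$ is a function of $v_1,\dots,v_{m_k}$. For $i>m_k$, rotational invariance then gives $\mathbb E\langle v_i,x_k\rangle^2\le R^2/(d-n)$.

By Chebyshev's inequality and a union bound, $|y_i(x_k)|\le\theta$ for all $k\le K+1$ and $i>m_k$, except with probability at most

$$\frac{(K+1)nR^2}{(d-n)\theta^2w_n}.$$

This is at most $1/4$ for large $d$. Outside the exceptional event, the modified and true runs coincide by induction, and (A.1) applies to $\hat x$. Therefore, for some fixed frame,

$$K\le\frac{rT}{4p}\quad\Longrightarrow\quad\mathbb Ef(\hat x)\ge\tfrac1{10}\mu wT4^{-r-1}. \tag{A.4}$$

### A.3. Choice of Parameters

First take $p=1$ and $\mu wT=\Delta/C_1$. Let $r$ be the largest integer with $4^{-r-1}\Delta/(10C_1)>\varepsilon$. For $\Delta/\varepsilon$ large enough, $r\ge\max\{1,c\log(\Delta/\varepsilon)\}$. By (A.4),
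$$K>\frac{rT}4\ge c\,\frac{\sqrt\kappa}\gamma\log\frac\Delta\varepsilon.$$

Next take $r=1$, $\mu wT=200\varepsilon$ and $1/p=1+\sigma^2/(2\mu^2N^2w)$. Then $\mathcal E_0\le\Delta$, the variance is at most $\sigma^2$, and the bound in (A.4) exceeds $\varepsilon$. Hence

$$K>\frac T{4p}\ge\frac{T^2\sigma^2}{1600N^2\mu\varepsilon}\ge\frac{c\,\sigma^2}{\gamma^2\mu\varepsilon}.$$

Averaging the two bounds proves the theorem. □

## B. Proof of Theorem 6.3

We arrange the coordinates in a binary tree. Each coordinate shows the algorithm a steep slope at the values it queries during a certain time window. Away from those values, the slope is transferred to a later coordinate.

### B.1. The Instance

**The tree.** Let $n=2^J$ with $J\ge1$. The nodes are $s\in\{\frac12,1,\frac32,\dots,n\}$. Let $b(s)$ be the largest number in $\{\frac12,1,2,4,\dots\}$ of which $s$ is an integer multiple, and set

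$$s^-=s-b(s),\qquad s^+=s+b(s).$$

The root $n$ has only a left child, $n/2$. An integer $s<n$ has children $s\pm b(s)/2$, and the non-integers are leaves. For $s<n$, the smallest ancestor greater than $s$ is $s^+$. The largest ancestor less than $s$ is $s^-$, provided $s^->0$. The value of $b$ doubles from child to parent, so $\sum_a1/b(a)\le1/b(s)$, where $a$ ranges over the ancestors of $s$.

**Coordinates.** For orthonormal $v_1,\dots,v_n\in\mathbb R^{2n}$, put

$$y_t=\langle v_t,x\rangle/\sqrt{b(t)},\qquad x^*=3\sum_{t=1}^n\sqrt{b(t)}\,v_t.$$

Let $\mathcal X$ be the ball of radius $R=\|x^*\|$, so that $R^2=9n(1+J/2)$. Let $\delta=c_0/J^2$ for a small universal constant $c_0$, and let $\rho_t=\delta/b(t)$.

**Scalar functions.** Fix a nondecreasing $C^1$ function $\chi$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $\chi'\le2$ and $\chi'$ being $4$-Lipschitz. For each integer $t<n$, let $Q_t\subset\mathbb R$ be any set of at most $2b(t)-1$ points. Define functions vanishing at $0$ by

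$$\begin{aligned}
P_t'(u)&=[\min\{u/\rho_t,\,1,\,3-u\}]_+ &&(t\le n),\\
q_t'(u)&=\min\{1,\,[2-|u|/\rho_t]_+\} &&(t\le n),\\
S_t'(u)&=\big[1-\operatorname{dist}\big(u,\,Q_t\cup[-\rho_t,\rho_t]\big)/\rho_t\big]_+ &&(t<n).
\end{aligned}$$

Then $0\le P_t\le\frac52$, $|q_t|\le\frac32\rho_t$, and $|S_t|\le(3+|Q_t|)\rho_t\le4\delta$. We abbreviate $P_t(y_t)$ and $q_t(y_t)$ to $P_t$ and $q_t$.

**The objective.** For each node $s<n$, with products taken over the ancestors $a$ of $s$, define

$$A_s=\prod_{a<s}\chi(y_a),\qquad M_s=\prod_{a>s}\big(1-\chi(2y_a)\big),$$

$$\phi_s=\begin{cases}A_s\,q_{s^+}&\text{if $s$ is a leaf},\\ q_{s^+}+S_s(A_sP_s-q_{s^+})&\text{if $s$ is an integer}.\end{cases}$$

With $\nu=1/(800R^2)$, let $f=-\Phi+W+H+Z$, where

$$\Phi=\sum_{s<n}M_s\phi_s,\qquad W=\sum_{t=1}^n\frac{[-y_t]_+^2}{2\rho_t},$$

$$H=\frac{P_n(3)-P_n(y_n)}{10},\qquad Z=\nu\,\chi(y_n)\|x-x^*\|^2.$$

The next two subsections apply to every choice of the frame and of the sets $Q_t$.

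### B.2. Values and Smoothness

Always $|\phi_s|\le5\delta$. Call $s$ *active* at $x$ if $A_sM_s>0$.

If $s$ is inactive, then $M_s\phi_s$ and its gradient vanish. To check this, note that $A_s$ and $M_s$ are nonnegative, so each has zero gradient wherever it is zero. For integer $s$ we also have $|q_{s^+}|\le\frac34\rho_s$, and $S_s$ is the identity on $[-\rho_s,\rho_s]$.

Since $\chi(u)(1-\chi(2u))\equiv0$, two active nodes cannot lie on opposite sides of a common ancestor. So the active nodes lie on one path, and there are at most $J+1$ of them. In particular, $|\Phi|\le5(J+1)\delta\le1/20$ for small $c_0$.

If $y_n\ge1$, every $M_s$ vanishes and $f\ge0$. If $y_n<1$, then $H\ge3/20$, so

$$f(x)\ge1/10. \tag{B.1}$$

As $f(x^*)=0$, the point $x^*$ is a minimizer. Also $f(0)=H(0)\le1/4$.

Fix $s<n$. Each of $A_s$, $M_s$, $q_{s^+}$ and, for integer $s$, $P_s$ has three properties as a function of $x$:

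- it is bounded by $C$;
- its gradient has norm at most $C/\sqrt{b(s)}$;
- its gradient is $C/\delta$-Lipschitz.

For $P_s$ and $q_{s^+}$, these follow from $\rho_tb(t)=\delta$. For the products, the first and second derivatives along $v_a,v_{a'}$ are bounded by $C/\sqrt{b(a)}$ and $C/\sqrt{b(a)b(a')}$. The claims then follow from $\sum_a1/b(a)\le1/b(s)\le2$.

The three properties survive a bounded number of sums and products. They also survive composition with $S_s$, because $|S_s'|\le1$ and $S_s'$ is $b(s)/\delta$-Lipschitz. Hence $\nabla(M_s\phi_s)$ is $C/\delta$-Lipschitz.

Given two points, at most $2(J+1)$ nodes are active at either one. So $\nabla\Phi$ is $CJ/\delta$-Lipschitz. The gradients of $W$ and $H$ are $1/\delta$-Lipschitz, and that of $Z$ is $C$-Lipschitz on $\mathcal X$. Thus $f$ is $CJ^3$-smooth on $\mathcal X$.

### B.3. Condition (1.4)

Write $\partial\psi=\langle\nabla\psi(x),x^*-x\rangle$, so that $\partial y_t=3-y_t$, and let $\mathcal D\psi=-\partial\psi-\psi$. We prove that

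$$\mathcal Df\ge\nu\|x-x^*\|^2\quad\text{on }\mathcal X, \tag{B.2}$$

which is (1.4) with $\gamma=1$ and $\mu=2\nu$. Define

$$\Gamma_s=\begin{cases}A_s\,\partial q_{s^+}&\text{if $s$ is a leaf},\\ S_s'\,\partial(A_sP_s)+(1-S_s')\,\partial q_{s^+}&\text{if $s$ is an integer},\end{cases}$$

where $S_s'$ is evaluated at $A_sP_s-q_{s^+}$. The derivatives $\chi',P_t',q_t'$ are nonnegative and vanish on $[3,\infty)$. Together with $P_s\ge0$ and $0\le S_s'\le1$, this gives $\Gamma_s\ge0$.

By the product rule, $\partial(M_s\phi_s)=M_s\Gamma_s+\phi_s\,\partial M_s$, with the extra term $M_sq_{s^+}\partial A_s$ for a leaf. Each factor of $A_s$ or $M_s$ varies only where $y_a\in[\frac12,2]$, so $|\partial A_s|,|\partial M_s|\le CJ$. Summing over the active nodes and taking $c_0$ small,

$$\mathcal D(-\Phi)\ge\sum_sM_s\Gamma_s-CJ^2\delta\ge\sum_sM_s\Gamma_s-\frac1{40}. \tag{B.3}$$

Direct differentiation gives the following bounds on the other terms.

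- $\mathcal DW\ge3\sum_t[-y_t]_+/\rho_t\ge0$.
- $\mathcal DH\ge-\frac14$ everywhere. Moreover, $\mathcal DH=\frac1{20}$ for $y_n\in[\rho_n,2]$, and $\mathcal DH\ge0$ for $y_n\ge2$.
- $\mathcal DZ\ge-4\nu\|x-x^*\|^2$ everywhere, and $\mathcal DZ=\nu\|x-x^*\|^2$ for $y_n\ge2$.

If $y_n\ge2$, then $\Phi$ vanishes near $x$, and (B.2) follows. For $y_n<2$, we claim that

$$\sum_sM_s\Gamma_s+\mathcal DW+\mathcal DH\ge\frac1{20}. \tag{B.4}$$

This is immediate if $y_n\ge\rho_n$, or if some $y_t\le-\rho_t$. Otherwise, walk down from the root. At an integer node $t$, go left if $|y_t|<\rho_t$, go right if $y_t\ge2$, and stop if $\rho_t\le y_t<2$. Stop also on reaching a leaf.

The first move is to the left, so the walk ends at a node $s<n$, where $A_s=M_s=1$. The walk went left at $s^+$, so $\partial q_{s^+}=3-y_{s^+}\ge1$. If $s$ is an integer, we also have $\partial(A_sP_s)\ge3-y_s\ge1$. In both cases $\Gamma_s\ge1$, which proves (B.4).

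Combining (B.3), (B.4) and $\|x-x^*\|\le2R$ gives

$$\mathcal Df-\nu\|x-x^*\|^2\ge\frac1{20}-\frac1{40}-20\nu R^2=0.$$

This proves (B.2). Consequently $f$ has condition number at most $CJ^3/(2\nu)\le C_2nJ^4$ for a universal constant $C_2$, and $\mathcal E_0\le\frac14+\nu R^2<\frac3{10}$.

### B.4. The Resisting Oracle

Let a deterministic algorithm make queries $x_1,\dots,x_{n-1}$ and output $x_n$. When $x_k$ is produced, choose a unit vector $v_k$ orthogonal to $x_1,\dots,x_k$ and to $v_1,\dots,v_{k-1}$. This is possible in $\mathbb R^{2n}$. It ensures that

$$y_t(x_k)=0\qquad\text{for all }t\ge k,$$

so every coordinate $y_t(x_k)$ is known at time $k$. For each integer $t<n$, set

$$Q_t=\big\{(A_tP_t-q_{t^+})(x_k):\ k\in\mathbb Z,\ t^-<k<t^+\big\}.$$

This set has at most $2b(t)-1$ elements.

We check that, for $k\le n-1$, the gradient at $x_k$ of the *final* function is determined by $x_1,\dots,x_k$ and $v_1,\dots,v_k$. At $x_k$, the gradients of $H$ and $Z$ vanish, and $\nabla W$ involves only $v_t$ with $t<k$. For a term $M_s\phi_s$ there are three cases.

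1. **$k\le s^-$.** Then $y_{s^-}=0$, so $A_s=0$ and the gradient vanishes.
2. **$s^-<k<s^+$.** Then $s$ is an integer. Every ancestor $a>s$ has $y_a=0$, so $M_s=1$ near $x_k$. By the definition of $Q_s$, we have $S_s'=1$ at the current argument, whatever points are added to $Q_s$ later. The gradient is therefore $\nabla(A_sP_s)$. It involves only $v_1,\dots,v_s$ if $s<k$. It vanishes if $s\ge k$, since $P_s(0)=P_s'(0)=0$.
3. **$k\ge s^+$.** Then $Q_s$ is already complete, and $\phi_s$ involves only coordinates of index at most $s^+\le k$. The factors of $M_s$ with $a\ge k$ equal $1$ near $x_k$.

So the oracle can return the exact gradient of the final function at every query. The output has $y_n=0$, and (B.1) gives

$$f(x_n)-f(x^*)\ge\frac1{10}\ge\frac{\mathcal E_0}3.$$

Finally, let $n=2^J$ be the largest power of two with $C_2nJ^4\le\kappa$, and set $L=\kappa\mu$. The data $\mathcal X$, $\mu$ and $L$ are then fixed before the run, and $n-1\ge c\kappa/\log^4\kappa$. □
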